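# Optimal error bounds for perturbation multi-dividing ontology learning with arbitrarily dependent rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Zhou bounded the risk of perturbation multi-dividing ontology learning for IID data and left the non-IID case open. We prove an error bound that allows heterogeneous vertices within each rate and arbitrary dependence between rates. Dependence produces an explicit extra term, typically of order $n_a^{-1/d}\sqrt{d/n_b}$ for two rates of sizes $n_a,n_b$ in dimension $d$. For independent rates, the diameter term of the earlier theorem disappears, and its complexity and confidence terms improve by a factor of up to $\sqrt k$, where $k$ is the number of rates. A matching lower bound holds for every estimator of the risk. It is sharp up to absolute constants for every totally bounded function space, all sample sizes, and every grouping of the rates into independent clusters.

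**Keywords:** Ontology, multi-dividing learning, perturbation risk, dependent samples, majorizing measure.

**2020 MSC:** 68Q32, 68T05.

## 1. Introduction

An ontology stores concepts as the vertices of a graph, and an ontology function $f$ gives each vertex a real score. In multi-dividing learning, the vertices fall into $k$ ordered classes, called rates. The function $f$ is trained on $n_a$ vertices from each rate $a$, so as to order vertices of different rates correctly. In the perturbation version, the first vertex of each pair may be moved adversarially.

The main result of Gao and Zhou [6, Theorems 4.1 and 4.2], read as an inequality, states that for IID samples, with probability at least $1-\delta$,

$$R^{per}(f)\le \widehat R(f)+\chi_1+\chi_2+\chi_3+\chi_4. \tag{1.1}$$

Here $\chi_1$ is an empirical slope times the perturbation radius, and $\chi_4$ is proportional to the diameter of the instance space. If the loss is bounded by $M$ and $L$-Lipschitz in $f$, their estimate of $\chi_2+\chi_3$ has order

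$$k\Big(L\,\mathcal C(\mathcal F)+M\sqrt{\log(1/\delta)}\Big)\sum_{a=1}^k n_a^{-1/2}, \tag{1.2}$$

where $\mathcal C(\mathcal F)$ is the entropy integral of the function space in the supremum norm. They ask for a non-IID theory, with rotated or affinely transformed data as motivation.

Bounds of this form rest on the Wasserstein analysis of Lee and Raginsky [9]. Tu et al. [16] applied it to adversarial learning, and Mo et al. [12] treated adversarial bipartite ranking. Mustafa et al. [14] estimated the complexity of adversarial loss classes. Yang et al. [17] and Dai et al. [4] obtained Rademacher bounds for multiclass and distributionally robust AUC, respectively. These works assume independent data. For dependent data, Zhang and Amini [18] surveyed bounds based on dependency graphs, and Duchemin et al. [5] studied pairwise losses on Markov chains. Dagan et al. [3] and the recent preprint [19] studied learning under Dobrushin's condition. All these results need the dependence to be weak or sparse.

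We place no restriction on the dependence between rates in the same cluster. Theorem 4.1 gives the error bound, and Corollary 4.2 puts it in the form (1.1). Theorem 4.3 shows that no estimator improves on Theorem 4.1 by more than an absolute constant. Theorem 4.4 extends Rademacher bounds to the same sampling model. We also correct the term $\chi_1$, with which (1.1) can fail.

For independent rates, the upper bound is an application of classical chaining [1, 8]. The contributions are the treatment of dependent rates and the matching finite-sample lower bounds. The latter combine Le Cam's method with Talagrand's partitioning scheme [15]. Their closest relatives are the theory of majorizing measures on general metric spaces [11, 15] and the bounds of Kleinberg et al. [7] for Lipschitz payoffs, which are stated through covering dimensions.

Section 2 describes the setting and Section 3 collects the tools. Section 4 proves the main results, and Section 5 discusses their limits.

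## 2. Setting

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $Q\varphi=\int\varphi\,dQ$. The oscillation of a function is its supremum minus its infimum. All losses and suprema are assumed measurable.

### 2.1. Multi-dividing ontology learning with dependent rates

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and an integer $k\ge2$. Rate $a$ has a Borel instance space $V^a\subseteq\mathbb R^d$ and a sample $S^a=(v^a_1,\dots,v^a_{n_a})$ with $n_a\ge1$. Let $\mathcal K$ be a partition of $\{1,\dots,k\}$ into *clusters*. The law of $S=(S^1,\dots,S^k)$ is *admissible* if

- the vertices within each rate are independent, though not necessarily identically distributed;
- the families $(S^a)_{a\in K}$, $K\in\mathcal K$, are independent.

We write $a\sim b$, and call the pair *linked*, if $a<b$ and both rates lie in one cluster. The model of [6] has singleton clusters. With a single cluster the second condition is void, and one rate may, for instance, be a transformed copy of another.

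Let $\mathcal D^a$ be the average of the laws of $v^a_1,\dots,v^a_{n_a}$, and let $\widehat{\mathcal D}^a$ be their empirical measure. For a loss $l$, the standard empirical risk is
$$\widehat R(f)=\sum_{a<b}(\widehat{\mathcal D}^a\otimes\widehat{\mathcal D}^b)\,l(f,\cdot,\cdot).$$

### 2.2. Perturbation multi-dividing ontology learning

Let $\mathcal B\ni0$ be the perturbation set, with radius $\rho=\sup_{z\in\mathcal B}\|z\|\in(0,\infty)$. For $a<b$, $u\in V^a$ and $v\in V^b$, put
$$h_f(u,v)=\sup_{u'\in u+\mathcal B}l(f,u',v).$$
The expected and empirical perturbation risks are
$$R^{per}(f)=\sum_{a<b}(\mathcal D^a\otimes\mathcal D^b)h_f,\qquad \widehat R^{per}(f)=\sum_{a<b}(\widehat{\mathcal D}^a\otimes\widehat{\mathcal D}^b)h_f .$$

We use two assumptions, with positive constants $M,D,\Lambda$.

**(A1)** $0\le l\le M$ and $|l(f,u,v)-l(f',u,v)|\le\Delta(f,f')$, where $\Delta\le M$ is a totally bounded pseudometric on the function space $\mathcal F$.

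**(A2)** If $a\sim b$, then $V^a$ has diameter at most $D$, and $v\mapsto h_f(u,v)-h_f(u',v)$ has oscillation at most $2\Lambda\|u-u'\|$ on $V^b$, for all $f\in\mathcal F$ and $u,u'\in V^a$.

The bounds in (A1) pass from $l$ to $h$. In [6, Theorem 4.2] one has $\Delta=\min\{M,L\|f-f'\|_\infty\}$. Assumption (A2) is void for independent rates. Its oscillation condition holds when $l$ is $\Lambda$-Lipschitz in $u$, and Corollary 4.2 dispenses with that condition.

## 3. Preliminaries

### 3.1. New concepts and remarks

Call $\beta\in[0,1]^k$ *$p$-feasible* if $\sum_{K\in\mathcal K}\max_{a\in K}n_a\beta_a^2\le p$. Define
$$\kappa(p)=\max\Big\{\sum_a\beta_a:\ \beta\text{ is $p$-feasible}\Big\},\qquad \kappa_a(p)=\min\{1,\sqrt{p/n_a}\}.$$
The constraint is convex, so $\kappa$ is concave. Both $\kappa$ and $\kappa_a$ are *gauges*, meaning bounded, continuous, concave, nondecreasing functions that vanish at $0$. A gauge $\phi$ is subadditive and satisfies $\phi(tp)\le t\phi(p)$ for $t\ge1$. We set $\phi(\infty)=\sup\phi$.

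For any numbers $p_K\ge0$, the choice $\beta_a=|K|\kappa_a(p_K)/k$ for $a\in K$ gives
$$\sum_{K}|K|\sum_{a\in K}\kappa_a(p_K)\le k\,\kappa\Big(\sum_K\frac{|K|^2}{k^2}\,p_K\Big). \tag{3.1}$$

Let $B(f,r)$ be the closed $\Delta$-ball. For a Borel probability measure $\mu$ on $\mathcal F$, put
$$I^\phi_\mu(f)=\int_0^M\phi\Big(\log\frac1{\mu(B(f,r))}\Big)dr,\qquad \Gamma=\inf_\mu\sup_{f\in\mathcal F}I^\kappa_\mu(f).$$
Mixing the uniform measures on minimal $2^{-j}M$-nets with weights $2^{-j}$, $j\ge1$, bounds $\Gamma$ by covering numbers:
$$\Gamma\le 2M\kappa(1)+2\int_0^M\kappa\big(\log\mathcal N(\mathcal F,\Delta,r)\big)\,dr. \tag{3.2}$$

The extra term due to dependence is
$$\Xi=\sum_{a\sim b}m_a\,\kappa_b(q_a),$$
where
$$\ell_a=\Lambda D\,n_a^{-1/d},\qquad m_a=\min\{M,\ell_a\},\qquad q_a=d\log(2+\ell_a/M).$$
It vanishes for independent rates. If $\Lambda D\le M$ and every $n_b\ge d$, then
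$$\Xi\asymp\Lambda D\sum_{a\sim b}n_a^{-1/d}\sqrt{d/n_b}.$$

Finally, let $\lambda_f(u,v)\in[0,\infty]$ be the least $\lambda\ge0$ such that $l(f,u',v)-l(f,u,v)\le\lambda\|u'-u\|$ for all $u'\in V^a+\mathcal B$. Put
$$\chi_1^*(f)=\rho\sum_{a<b}(\widehat{\mathcal D}^a\otimes\widehat{\mathcal D}^b)\lambda_f .$$

**Remark 3.1.** The term $\chi_1$ of [6] takes the slope after averaging over $v$. This is insufficient, because the worst perturbation may depend on $v$. Take $k=2$, a single function $f$, $V^1=\mathcal B=[-1,1]$ and $\mathcal D^1=\delta_0$. Let $\mathcal D^2$ be uniform on $\{3,5\}$, and let $l(f,u,v)=(1+u(v-4))/2$ for $|u|\le1$. Then $R^{per}=1$ and $\widehat R=1/2$. The averaged slope is $|\bar v-4|/2$, where $\bar v$ is the mean of $S^2$. So all four terms $\chi_i$ tend to zero, and (1.1) fails.

If $l$ is a nonincreasing function of $f(u)-f(v)$, the supremum over $u'$ commutes with the average over $v$. In that case $\widehat R^{per}\le\widehat R+\chi_1$ does hold.

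### 3.2. Some intermediate results

We use the inequalities of Hoeffding and McDiarmid, the chain rule for relative entropy, and the inequality $\mathbb E_QY\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^Y$; see [2]. In particular, if $\varphi$ has oscillation at most $1$, then
$$\mathbb P\big(|(\widehat{\mathcal D}^a-\mathcal D^a)\varphi|>\kappa_a(p)\big)\le2e^{-p}. \tag{3.3}$$
We also use the volume bounds in $\mathbb R^d$: a $t$-separated subset of a ball of radius $R$ has at most $(1+2R/t)^d$ points, and a maximal one has at least $(R/t)^d$ points.

The first lemma follows Marton's transportation argument [2, Chapter 8].

**Lemma 3.2.** *Let each $\psi_{ab}$ have oscillation at most $1$, and let*
$$Z=\sum(\widehat{\mathcal D}^a\otimes\widehat{\mathcal D}^b-\mathcal D^a\otimes\mathcal D^b)\psi_{ab},$$
*summed over the unlinked pairs $a<b$. Then $\mathbb P(|Z|>k\kappa(p))\le2e^{-p}$ for all $p>0$.*

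*Proof.* Order the clusters. If the cluster of $a$ precedes that of $b$, write
$$\widehat{\mathcal D}^a\otimes\widehat{\mathcal D}^b-\mathcal D^a\otimes\mathcal D^b=(\widehat{\mathcal D}^a-\mathcal D^a)\otimes\mathcal D^b+\widehat{\mathcal D}^a\otimes(\widehat{\mathcal D}^b-\mathcal D^b). \tag{3.4}$$
Otherwise exchange the roles of $a$ and $b$. This gives $Z=k\sum_aY_a$ with $Y_a=(\widehat{\mathcal D}^a-\mathcal D^a)\varphi_a$. Here $\varphi_a$ has oscillation at most $1$ and is determined by the clusters preceding that of $a$.

Suppose the event $\{Z>k\kappa(p)\}$ has probability greater than $e^{-p}$. Let $Q$ be the law of $S$ conditioned on it, so that $\mathrm{KL}(Q\|\mathbb P)\le p$. By the chain rule, this entropy equals $\sum_Kp_K$, where $p_K$ is the expected conditional relative entropy of cluster $K$ given its predecessors.

For $a\in K$, apply the entropy inequality and Hoeffding's lemma conditionally on those predecessors. This yields
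$$\mathbb E_QY_a\le\inf_{t>0}\Big(\frac{p_K}t+\frac t{8n_a}\Big)\le\sqrt{p_K/n_a}.$$
Also $Y_a\le1$, so $\mathbb E_QY_a\le\kappa_a(p_K)$. These bounds form a $p$-feasible vector. Hence $\mathbb E_QZ\le k\kappa(p)$, a contradiction. The same argument applies to $-Z$. □

The next lemma is the classical majorizing measure argument [1, 8], written for a general gauge.

**Lemma 3.3.** *Let $(T,\Delta)$ be a separable pseudometric space of diameter at most $M$, let $\mu$ be a probability measure on $T$, and let $\phi$ be a gauge. Suppose $(Z_t)$ has bounded continuous paths and, for all $s,t\in T$ and $p>0$,*
$$\mathbb P\big(|Z_s-Z_t|>\Delta(s,t)\phi(p)\big)\le2e^{-p},\qquad\mathbb P\big(|Z_t|>M\phi(p)\big)\le2e^{-p}.$$
*Then there is $W\ge0$ with $\|W\|_p\le CM\phi(p)$ for all $p\ge1$ such that, almost surely, $|Z_t|\le32I^\phi_\mu(t)+W$ for every $t$.*

*Proof.* Averaging $\mu$ with a measure of full support increases $I_\mu^\phi$ by at most $M\phi(1)$. So assume that $\mu$ has full support.

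Let $q(s,t)$ be the least $p\ge0$ with $|Z_s-Z_t|\le\Delta(s,t)\phi(p)$. The tail bound gives $\mathbb Ee^{q(s,t)/2}\le3$. Hence $Q=\log\iint e^{q/2}d\mu\,d\mu\ge0$ satisfies $\mathbb Ee^Q\le3$, and so $\|Q\|_p\le Cp$. Since $\phi(Q)\le\phi(p)(1+Q/p)$, we get $\|\phi(Q)\|_p\le C\phi(p)$. In the same way $\|Z_t\|_p\le CM\phi(p)$, so $\|\mu Z\|_p\le CM\phi(p)$.

Fix $t$. Put $r_j=2^{-j}M$ and $H_j=-\log\mu(B(t,r_j))$, and let $\mu_j$ be $\mu$ conditioned on $B(t,r_j)$. Jensen's inequality gives $\iint q\,d\mu_j\,d\mu_{j+1}\le2Q+4H_{j+1}$. By concavity of $\phi$,
$$|\mu_{j+1}Z-\mu_jZ|\le2r_j\,\phi(2Q+4H_{j+1})\le4r_j\phi(Q)+8r_j\phi(H_{j+1}).$$
Now $\mu_0=\mu$, $\mu_jZ\to Z_t$, and $\sum_{j\ge0}r_j\phi(H_{j+1})\le4I^\phi_\mu(t)$. Take $W=|\mu Z|+8M\phi(Q)$. □

The following lemma replaces independence between two rates. It allows $n_a$ cells to be handled at once without the logarithmic cost of a union bound.

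**Lemma 3.4.** *Let $\mathcal A$ be a fixed partition of $V^a$ into at most $n_a$ Borel cells. Let $W_A\ge0$, $A\in\mathcal A$, be random variables with arbitrary dependence on $S^a$. For $p\ge1$,*
$$\Big\|\sum_A\widehat{\mathcal D}^a(A)W_A\Big\|_p\le2\max_A\|W_A\|_{2p}.$$

*Proof.* The variance of $\widehat{\mathcal D}^a(A)$ is at most $\mathcal D^a(A)/n_a$. Therefore
$$\sum_A\|\widehat{\mathcal D}^a(A)\|_2\le1+\sum_A\sqrt{\mathcal D^a(A)/n_a}\le2.$$
By the Jensen and Cauchy–Schwarz inequalities,
$$\mathbb E\Big(\sum_A\widehat{\mathcal D}^a(A)W_A\Big)^p\le\sum_A\mathbb E\big[\widehat{\mathcal D}^a(A)W_A^p\big]\le2\max_A\|W_A\|_{2p}^p.\qquad\square$$

We turn to tools for the lower bound. An *array* has $n_a$ entries in row $a$. Its law is *regular* if each row is IID and different clusters are independent.

**Lemma 3.5.** *Let $\beta$ be $p$-feasible. There are numbers $\theta_a\ge\beta_a/2$, a fair sign $s$, an event $E$ of probability $e^{-p}/2$ independent of $s$, and an array $\sigma$ of signs with the following properties.*

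1. *Given $s$, the array is regular and the entries of row $a$ have mean $s\theta_a$.*
2. *If $s'=-s$ on $E$ and $s'=s$ otherwise, then $(s',\mathbf 1_E,\sigma)$ has the same law as $(s,\mathbf 1_E,\sigma)$.*

We say that $s$ is *hidden* when $E$ occurs.

*Proof.* Put $w_K=\max_{a\in K}\sqrt{n_a}\,\beta_a$, so that $|w|_2^2\le p$. The densities $\varphi_\pm$ of $N(\pm w,I)$ on $\mathbb R^{\mathcal K}$ satisfy
$$\int\min(\varphi_+,\varphi_-)\ge\tfrac12\Big(\int\sqrt{\varphi_+\varphi_-}\Big)^2=\tfrac12e^{-|w|_2^2}\ge\omega,\qquad\omega=\tfrac12e^{-p}.$$
Thus $\varphi_\pm=\omega\varphi_0+(1-\omega)\tilde\varphi_\pm$ for some probability densities $\varphi_0,\tilde\varphi_\pm$. Draw $T$ from $\varphi_0$ on $E$, and from $\tilde\varphi_s$ otherwise. Given $s$, we have $T\sim N(sw,I)$. Given that $E$ occurs, $T$ is independent of $s$.

For $a\in K$, let $x_a=(\beta_a/w_K)(1,\dots,1)\in\mathbb R^{n_a}$, with $x_a=0$ if $w_K=0$. Then $|x_a|_2\le1$. Add independent $N(0,I-x_ax_a^{\top})$ noise to $T_Kx_a$, and let row $a$ consist of the signs of the resulting vector.

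Given $s$, this vector has independent $N(s\beta_a,1)$ coordinates. So property 1 holds with $\theta_a=\mathbb P(|N(0,1)|\le\beta_a)\ge\beta_a/2$. Property 2 holds because $\sigma$ is independent of $s$ on $E$. □

An *experiment* on a nonempty set $A\subseteq\mathcal F$ consists of a finite family $(\xi_x)_{x\in\mathcal X}$ of $1$-Lipschitz functions on $A$ and a finitely valued random triple $(\Theta,\Theta',X)$. Here $X$ is an array in $\mathcal X$ that is regular given $\Theta$, with row laws $\mathcal D^a_\Theta$. We require $(\Theta',X)$ to have the same law as $(\Theta,X)$. Put
$$Y(f)=\sum_a\int\xi_x(f)\,(\mathcal D^a_\Theta-\mathcal D^a_{\Theta'})(dx).$$
The *value* of the experiment is $\mathbb E\sup_{f\in A}Y(f)$. Let $F(A)$ be the supremum of the values of all experiments on $A$.

Since $\Theta$ and $\Theta'$ have the same law, adding a constant $c_x$ to each $\xi_x$ does not change the value. Thus $0\le F(A)\le2kM$. Real Lipschitz functions extend with the same constant, so $F$ is monotone.

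**Lemma 3.6.** $\Gamma\le C\big(F(\mathcal F)+M\kappa(1)\big)$.

*Proof.* We first prove a growth property. If $f_1,\dots,f_m$ have mutual distances greater than $r$ and $f_i\in A_i\subseteq B(f_i,r/8)$, then
$$F\Big(\bigcup_iA_i\Big)\ge\min_iF(A_i)+\frac r{20}\,\kappa(\log m). \tag{3.5}$$
This is trivial for $m=1$. For $m\ge2$, take an experiment on each $A_i$ whose functions $\xi^i_x$ vanish at $f_i$. Take also $m$ copies $(s_i,s_i',\sigma_i)$ of Lemma 3.5, with $p=\log m$ and an optimal $\beta$. Let all these objects be independent.

Combine the arrays entrywise, and combine the parameters into tuples. To an entry $(x_i,z_i)_{i\le m}$, where the $z_i$ are signs, attach the function equal to $\xi^i_{x_i}+rz_i/4$ on $A_i$. Its absolute value is at most $3r/8$, and distinct sets $A_i$ are at least $3r/4$ apart, so it is $1$-Lipschitz. This defines an experiment on the union, with
$$Y=Y^i+\frac r4(s_i-s_i')\sum_a\theta_a\quad\text{on }A_i .$$
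Choose the first $i$ that maximizes $s_i-s_i'$. This choice is independent of all the $Y^i$, and
$$\mathbb E\max_i(s_i-s_i')=2\Big[1-\Big(1-\frac1{4m}\Big)^m-(4m)^{-m}\Big]\ge\frac25.$$
Since $\sum_a\theta_a\ge\kappa(\log m)/2$, inequality (3.5) follows.

We now apply Talagrand's partitioning scheme [15]. Let $r_j=8^{-j}M$ and $\mathcal A_0=\{\mathcal F\}$. To obtain $\mathcal A_j$, split each $A\in\mathcal A_{j-1}$ as follows. Start with $T_1=A$. While $T_i$ is nonempty, choose $f_i\in T_i$ with
$$F(T_i\cap B(f_i,r_{j+1}))\ge\sup_{f\in T_i}F(T_i\cap B(f,r_{j+1}))-r_j\kappa(1).$$
Make $T_i\cap B(f_i,r_j)$ a piece with label $i$, and remove it to obtain $T_{i+1}$. The procedure stops by total boundedness.

Let $A_j(f)$ be the piece containing $f$, and let $i_j(f)$ be its label. For $i\le i_j(f)$ we have $A_{j+2}(f)\subseteq T_i\cap B(f,r_{j+1})$. Applying (3.5) to the sets $T_i\cap B(f_i,r_{j+1})$, $i\le i_j(f)$, therefore gives
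$$F(A_{j-1}(f))\ge F(A_{j+2}(f))-r_j\kappa(1)+\frac{r_j}{20}\kappa(\log i_j(f)).$$
Summing over $j\ge1$ yields
$$\sum_jr_j\kappa(\log i_j(f))\le60F(\mathcal F)+3M\kappa(1).$$

For each $j\ge1$ and each piece $A_j(f)$, place the mass $\prod_{t\le j}(2i_t(f))^{-2}$ at one point of the piece. Level $j$ receives at most $(\pi^2/24)^j\le2^{-j}$, so the masses can be completed to a probability measure $\mu$. As $A_j(f)\subseteq B(f,2r_j)$, subadditivity gives
$$I^\kappa_\mu(f)\le\sum_{j\ge1}2r_{j-1}\sum_{t\le j}\kappa\big(2\log(2i_t(f))\big)\le C\sum_{t\ge1}r_t\big(\kappa(1)+\kappa(\log i_t(f))\big).$$
The lemma follows. □

## 4. Main results and proofs

The first theorem bounds the error separately at each ontology function.

**Theorem 4.1.** *Assume (A1) and (A2), let the law of $S$ be admissible, and fix a probability measure $\mu$ on $\mathcal F$. There is a random variable $W\ge0$ such that, almost surely,*
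$$|R^{per}(f)-\widehat R^{per}(f)|\le Ck\,I^\kappa_\mu(f)+W\quad\text{for all }f\in\mathcal F,$$
*and $\|W\|_p\le C(kM\kappa(p)+\Xi)$ for all $p\ge1$. In particular,*
$$\Big\|\sup_{f\in\mathcal F}|R^{per}(f)-\widehat R^{per}(f)|\Big\|_p\le C\big(k\Gamma+kM\kappa(p)+\Xi\big). \tag{4.1}$$

*Proof of Theorem 4.1.* Let $Z_f$ be the contribution of the unlinked pairs to $\widehat R^{per}(f)-R^{per}(f)$. By Lemma 3.2, the process $Z_f/(2k)$ satisfies the hypotheses of Lemma 3.3 with $\phi=\kappa$. This part therefore has the required bound.

Fix a linked pair $a\sim b$ and apply the decomposition (3.4) to $h_f$. The first term involves only $S^a$. By (3.3) and Lemma 3.3, its absolute value is at most $CI_\mu^{\kappa_a}(f)$ plus a variable, common to all $f$, of $L^p$ norm at most $CM\kappa_a(p)$.

The second term is $\int Z(f,u)\,\widehat{\mathcal D}^a(du)$, where
$$Z(f,u)=(\widehat{\mathcal D}^b-\mathcal D^b)\,h_f(u,\cdot).$$
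Partition $V^a$ into at most $n_a$ cells, each within distance $r=3Dn_a^{-1/d}$ of a center in $V^a$. One cell suffices if $r\ge D$. Otherwise take a maximal $r$-separated set as the centers; it has at most $(3D/r)^d=n_a$ points.

Fix a cell $A$. For the norm $\Lambda\|\cdot\|$, it lies in a ball of radius $3\ell_a$. Its diameter for the metric $\Delta_A(u,u')=\min\{M,\Lambda\|u-u'\|\}$ is thus at most $6m_a$. For $j\ge1$, it has a $6m_a2^{-j}$-net of size at most
$$(1+2^j\ell_a/m_a)^d\le e^{(j+1)q_a}.$$
Mix the uniform measures on these nets with weights $2^{-j}$ to obtain a measure $\nu$. Since $q_a\ge\log2$, every $u\in A$ satisfies
$$I_\nu^{\kappa_b}(u)\le\sum_{j\ge1}6m_a2^{-j}\kappa_b\big((2j+1)q_a\big)\le30\,m_a\kappa_b(q_a).$$

Give $\mathcal F\times A$ the pseudometric $\max\{\Delta,\Delta_A\}$ and the measure $\mu\otimes\nu$. By (A1), (A2) and (3.3), Lemma 3.3 applies to $Z(f,u)/4$ with $\phi=\kappa_b$. Balls in this space are products, and $\kappa_b$ is subadditive. Hence, for all $f\in\mathcal F$ and $u\in A$,
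$$|Z(f,u)|\le CI_\mu^{\kappa_b}(f)+W_A,\qquad\|W_A\|_p\le C\big(M\kappa_b(p)+m_a\kappa_b(q_a)\big).$$
The second term is therefore at most $CI_\mu^{\kappa_b}(f)+\sum_A\widehat{\mathcal D}^a(A)W_A$ in absolute value. By Lemma 3.4, the last sum has $L^p$ norm at most $C(M\kappa_b(p)+m_a\kappa_b(q_a))$.

It remains to add over the linked pairs. A rate in cluster $K$ belongs to fewer than $|K|$ of them. So (3.1), with every $p_K=t$, gives
$$\sum_{a\sim b}\big(\kappa_a(t)+\kappa_b(t)\big)\le k\kappa(t)\qquad(t\ge0).$$
The integrals thus sum to at most $CkI^\kappa_\mu(f)$, and Minkowski's inequality bounds the sum of the remainders. □

The next statement has the form (1.1) and needs no uniform Lipschitz condition in the vertices.

**Corollary 4.2.** *Assume (A1), let the law of $S$ be admissible, and let $V^a$ have diameter at most $D$ whenever $a\sim b$ for some $b$. Compute $\Xi$ with $\Lambda=M/\rho$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
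$$R^{per}(f)\le\widehat R(f)+\chi_1^*(f)+C\Big(k\Gamma+kM\kappa\big(\log(e/\delta)\big)+\Xi\Big).$$

*Proof.* For $u\in V^a$, put
$$\tilde h_f(u,v)=\sup_{w\in V^a}\{h_f(w,v)-\Lambda\|w-u\|\}.$$
This is the Wasserstein dual function used in [9], with a fixed multiplier. It satisfies $h_f\le\tilde h_f\le M$, is $\Lambda$-Lipschitz in $u$, and is $1$-Lipschitz in $f$ for $\Delta$. So the proof of Theorem 4.1 applies to $\tilde h$.

Write $\lambda=\lambda_f(u,v)$. We have $h_f(w,v)\le l(f,u,v)+\lambda(\|w-u\|+\rho)$. If $\lambda\le\Lambda$, it follows that
$$\tilde h_f(u,v)\le l(f,u,v)+\lambda\rho.$$
If $\lambda>\Lambda$, this also holds, because $\lambda\rho>M$. Now apply (4.1) to $\tilde h$ with $p=\log(e/\delta)$, and use Markov's inequality. □

We always have $\kappa(p)\le\sqrt p\sum_an_a^{-1/2}$. By (3.2), the order (1.2) therefore survives arbitrary dependence between rates, with $\Xi$ in place of $\chi_4$. For independent rates, $\Xi=0$ and
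$$\kappa(p)\le\Big(p\sum_a1/n_a\Big)^{1/2},$$
which gains a factor $\sqrt k$ for equal sample sizes. Constants depending on the pair, as in [6, Theorem 4.1], are obtained by applying (4.1) to each pair and adding.

The bound also applies when $\mathcal C(\mathcal F)=\infty$. For example, with $g$ clusters of equal size and all $n_a=n$, we have $\kappa(p)=k\min\{1,\sqrt{p/(gn)}\}$. If $\log\mathcal N(\mathcal F,\Delta,r)=O(r^{-\gamma})$ with $\gamma>2$, then $k\Gamma=O(k^2(gn)^{-1/\gamma})$.

Our second theorem shows that (4.1) cannot be improved, even if the empirical risk is replaced by another statistic.

**Theorem 4.3.** *Fix $k$, $n_1,\dots,n_k$, $\mathcal K$, a norm on $\mathbb R^d$, constants $M,D,\Lambda>0$ and $p\ge1$. Fix any nonempty totally bounded $(\mathcal F,\Delta)$ with $\Delta\le M$. There are instance spaces, a ball $\mathcal B$ and a loss satisfying (A1) and (A2) with the following property. For every estimator $U_S:\mathcal F\to\mathbb R$, some admissible law, IID within each rate, satisfies*
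$$\Big\|\sup_{f\in\mathcal F}|R^{per}(f)-U_S(f)|\Big\|_p\ge c\big(k\Gamma+kM\kappa(p)+\Xi\big).$$

*Proof of Theorem 4.3.* We use finite instance spaces placed in disjoint balls of radius $D/2$. Choose $\mathcal B$ so small that the sets $u+\mathcal B$ are disjoint, and make the loss constant in its first vertex on each of them. It then suffices to specify $h_f$. Any $h_f$ of the form $\varphi_f(u)+\varphi_f(v)$ satisfies (A2).

We give three constructions. Each bounds the error under a mixture of admissible laws, and hence under one of these laws.

*Step 1: the confidence term.* Take the array of Lemma 3.5, with an optimal $p$-feasible $\beta$, as the sample. Identify vertices with signs and put $h_f(u,v)=M(2+u+v)/4$. Up to an additive constant, the risk is
$$R_s=\frac{(k-1)M}4\,s\sum_a\theta_a.$$
The pairs $(s,S)$ and $(s',S)$ have the same law. Hence, for any $f$,
$$2\|U_S(f)-R_s\|_p\ge\|R_s-R_{s'}\|_p\ge\frac{(k-1)M\kappa(p)}4\,\mathbb P(E)^{1/p}\ge ckM\kappa(p).$$

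*Step 2: the complexity term.* Take an experiment on $\mathcal F$ of value at least $F(\mathcal F)/2$, and shift its functions into $[0,M]$. Use its array as the sample, and put $h_f(u,v)=(\xi_u(f)+\xi_v(f))/2$. Then (A1) holds, and
$$R_\Theta(f)-R_{\Theta'}(f)=\frac{k-1}2\,Y(f).$$
As in Step 1, this gives
$$\mathbb E\sup_f|U_S(f)-R_\Theta(f)|\ge\frac{k-1}8F(\mathcal F).$$
By Lemma 3.6, the better of these two constructions yields the lower bound $c(k\Gamma+kM\kappa(p))$.

*Step 3: the dependence term.* Call a linked pair $(a,b)$ in cluster $K$ *heavy* if $q_a>k/|K|$. By (3.1) with $p_K=k/|K|$, the other pairs contribute at most $kM\kappa(1)$ to $\Xi$, which Step 1 covers. Let $\Xi^*$ be the contribution of the heavy pairs.

A uniformly random subset of the rates contains $a$ and omits $b$ with probability $1/4$. So there is a set $J$ for which the heavy pairs with $a\in J$ and $b\notin J$ contribute at least $\Xi^*/4$. Call these pairs *selected*.

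Give the first rate $a\in K$ of a selected pair the *type* $\tau=(K,n_a)$. Rates of the same type have the same values $n,\ell,m,q$ of $n_a,\ell_a,m_a,q_a$, and $q>1$. For each type, take
$$N_\tau=\lceil32nqe^{q/2}\rceil\le33ne^q$$
copies of Lemma 3.5, called *columns*. Apply the lemma with parameter $q/2$, taking $\beta_b=\kappa_b(q/2)$ for $b\in K$ and $\beta_b=0$ otherwise. All columns are independent. Denote their signs by $s_{\tau j}$. The mean parameters satisfy $\theta_{\tau b}\ge\kappa_b(q)/3$ for $b\in K$.

Fix $\vartheta\in\{-1,1\}$, and build the sample as follows.

- For $b\notin J$, a vertex is a vector $y=(y_{\tau j})$ of signs, indexed by the columns belonging to its cluster. The $i$-th vertex collects the $(b,i)$ entries of those columns.
- For a rate $a$ of type $\tau$, the vertices are pairs $(j,z)\in\{1,\dots,N_\tau\}\times\{-1,1\}$. Draw a uniformly random ordering $\pi$ of the columns of this type, subject to listing the hidden columns first. Independently draw $n$ IID uniform indices, and replace the $t$-th distinct value that appears by $\pi(t)$. Each resulting index $j$ gives the vertex $(j,\vartheta s_{\tau j})$.
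- Every remaining rate has a one-point instance space.

Condition on all the signs $s_{\tau j}$. The hiding events of a given type are IID and independent of these signs, so $\pi$ is a uniform permutation. Given its pattern of ties, an IID uniform sequence has distinct values forming a uniform injective sequence. The replacement by $\pi$ therefore preserves the IID uniform law of the indices. Thus rate $a$ is IID uniform on $\{(j,\vartheta s_{\tau j}):j\le N_\tau\}$. The other rates are also IID, and different clusters use independent randomness. So the conditional law is admissible.

Let $\varepsilon=1/800$. On a selected pair whose first rate has type $\tau$, put
$$h_f((j,z),y)=M/2+\varepsilon m\,z\,y_{\tau j}.$$
On all other pairs put $h_f=0$. This loss is $\Lambda$-Lipschitz in its first vertex if the $2N_\tau$ points of $V^a$ are $2\varepsilon m/\Lambda$-separated. There is room for them, since $\ell/m\ge(2+\ell/M)/3$ and the volume bound provides at least
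$$\Big(\frac{\Lambda D}{4\varepsilon m}\Big)^d=n\Big(\frac{\ell}{4\varepsilon m}\Big)^d\ge ne^q(12\varepsilon)^{-d}\ge66ne^q\ge2N_\tau$$
such points.

Under $\mathcal D^a\otimes\mathcal D^b$, the mean of $zy_{\tau j}$ is $\vartheta\theta_{\tau b}$. The risk $R_\vartheta$ is therefore the same for all values of the signs $s_{\tau j}$, and
$$R_+-R_-=2\varepsilon\sum_{(a,b)\text{ selected}}m_a\theta_{\tau(a)b}\ge\varepsilon\,\Xi^*/6 .$$

The number of hidden columns of type $(K,n)$ is binomial with mean at least $16nq$. A binomial variable with mean $t$ is at most $t/2$ with probability at most $e^{-t/8}$. So fewer than $n$ columns are hidden with probability at most $e^{-2nq}\le e^{-2nk/|K|}$. Summing over the types bounds the total failure probability by
$$\sum_K\sum_{n\ge1}e^{-2nk/|K|}\le\sum_K\frac{|K|}{2k}=\frac12 .$$
With probability at least $1/2$, the rates in $J$ thus use only hidden columns.

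Build $S_+$ from $\vartheta=1$ and the signs $s_{\tau j}$. Build $S_-$ from $\vartheta=-1$ and the signs $s'_{\tau j}$, using the same arrays and indices. By property 2 of Lemma 3.5, $S_-$ has the law constructed above for $\vartheta=-1$. When only hidden columns are used, $S_+=S_-$. Consequently,
$$\mathbb E|U_{S_+}(f)-R_+|+\mathbb E|U_{S_-}(f)-R_-|\ge\tfrac12(R_+-R_-)\ge c\,\Xi^*.$$
The best of the three constructions proves the theorem. □

As an illustration, take one cluster, $\Lambda D=M$, and all $n_a=n$. For $d\le n$, the term $\Xi$ is absorbed by the parametric term $k^2M/\sqrt n$ exactly when $n^{1/d}\gtrsim\sqrt d$. For $d\ge n$, the worst-case error has order $k^2M$ even if $\mathcal F$ is a single function.

Finally, we replace the supremum-norm entropy by one-sample complexities. Following the idea of freezing one argument of a pairwise function [10], put
$$r_{ab}=\sup_{v\in V^b}\mathbb E\sup_f\big|(\widehat{\mathcal D}^a-\mathcal D^a)h_f(\cdot,v)\big|+\sup_{u\in V^a}\mathbb E\sup_f\big|(\widehat{\mathcal D}^b-\mathcal D^b)h_f(u,\cdot)\big|.$$
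By symmetrization, each expectation is at most twice the corresponding Rademacher complexity.

**Theorem 4.4.** *Assume $0\le l\le M$ and (A2), with no covering condition on $\mathcal F$. For every admissible law and every $p\ge1$,*
$$\Big\|\sup_f|R^{per}(f)-\widehat R^{per}(f)|\Big\|_p\le C\sum_{a<b}\big(r_{ab}+M\kappa_a(p)+M\kappa_b(p)\big)+C\sum_{a\sim b}m_a\kappa_b(q_a+d\log n_b).$$

*Proof of Theorem 4.4.* Use (3.4) for each pair. By the Jensen and McDiarmid inequalities, the supremum over $f$ of the absolute value of the first term has $L^p$ norm at most $r_{ab}+CM\kappa_a(p)$. Similarly, for each fixed $u$,
$$\Big\|\sup_f|Z(f,u)|\Big\|_p\le r_{ab}+CM\kappa_b(p).$$
For an unlinked pair, conditioning on $S^a$ now bounds the second term.

For a linked pair, use the cells from the proof of Theorem 4.1. Let $A$ have center $u_0$. Choose an $m_a/\sqrt{n_b}$-net $P$ of $A$ for $\Lambda\|\cdot\|$ with
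$$\log|P|\le d\log(1+6\ell_a\sqrt{n_b}/m_a)\le4q_a+d\log n_b.$$
Moving $u$ to the net changes $Z(f,u)$ by at most $2m_a/\sqrt{n_b}$.

For $u\in P$, put $G_u=\sup_f|Z(f,u)-Z(f,u_0)|$. Its mean is at most $2r_{ab}$. By (A2), it is bounded by $6m_a$ and has bounded differences $6m_a/n_b$. McDiarmid's inequality and a union bound give
$$\Big\|\max_{u\in P}G_u\Big\|_p\le2r_{ab}+Cm_a\kappa_b(p+\log|P|).$$
Thus $W_A=\sup_{f,\,u\in A}|Z(f,u)|$ satisfies
$$\|W_A\|_p\le C\big(r_{ab}+M\kappa_b(p)+m_a\kappa_b(q_a+d\log n_b)\big).$$
Apply Lemma 3.4 and sum over the pairs. □

## 5. Conclusion, discussion, and open problem

Under (A1) and (A2), the optimal $L^p$ error for estimating all perturbation risks has order $k\Gamma+kM\kappa(p)+\Xi$, and the empirical perturbation risk attains it. This answers the non-IID question of [6] for heterogeneous vertices and arbitrarily dependent rates. For independent rates, $\kappa$ is the interpolation functional familiar from Rademacher sums [13].

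The results have three limits. Vertices within one rate remain independent. The lower bound is a worst case over the losses allowed by the assumptions, so a particular loss may admit a smaller bound, for example through Theorem 4.4. It also concerns estimating or certifying risks, whereas a learner only has to choose a good function. We leave open whether the minimax excess risk has the same order when $\mathcal F$ has diameter comparable to $M$, and whether the term $d\log n_b$ in Theorem 4.4 can be removed.
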